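# Which Divergence Balls Give a Hidden Minority Equal Accuracy in the Long Term?

Claude

*Autonomous unpublished manuscript*

## Abstract

Peet-Pare, Hegde and Fyshe report that repeated distributionally robust optimization over a χ² ball balances accuracy between a majority and a hidden minority. We ask which f-divergence balls can do this in their data model. They are exactly the balls for which the graph of f has an asymptote. Every other ball, including χ² and Kullback–Leibler, either favours the majority or returns the zero classifier, at every radius. A ball with an asymptote can give exact parity however small the minority is. We also find the sharp order of the best gain that each Cressie–Read ball offers a small minority, and show that the same criterion decides whether the minority can survive attrition.

## 1 Introduction

A classifier that is retrained on its own users should serve small groups well even when group membership is never recorded. Peet-Pare et al. (2022) propose *repeated distributionally robust optimization* (RDRO) for this purpose. Their theorem concerns convergence. Their evidence for fairness is experimental, and uses a population in which two groups are equally qualified but the minority's features are shifted.

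Training controls a surrogate loss, whereas fairness is measured by accuracy. Moreover, the ball cannot be enlarged at will: beyond a *collapse radius*, the best linear model is zero. It is therefore unclear whether a given ball can close the accuracy gap before it collapses. We settle this for a class of populations containing theirs.

1. Parity between groups of unequal size is possible if and only if f has an asymptote (Theorem 3.2).
2. For χ², an explicit accuracy gap remains at every radius below collapse (Theorem 3.3).
3. At the best radius, a minority of share α gains accuracy of order α^{2/3} from χ² and 1/log²(1/α) from Kullback–Leibler (Theorem 3.4).
4. If poorly served users leave, every ball without an asymptote drives the minority's share to zero. A ball with one can preserve that share exactly (Theorem 3.5).

Related work is discussed in Section A.1, and all proofs are in the appendix.

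## 2 Background

### 2.1 Distributionally Robust Optimization

Let f be C² on (0,∞), with f″>0 and f(1)=f′(1)=0. Put f(0)=f(0+) and κ=f′(∞), either of which may be infinite. The robust risk of a nonnegative loss L is

$$R(L)=\sup\{E[\Lambda L]:\ \Lambda\ge0,\ E\Lambda=1,\ Ef(\Lambda)\le\rho\}.$$

We take 0<ρ<ρ_max:=f(0)+κ, since larger radii impose no constraint.

**Definition 2.1** (asymptote). The function f *has an asymptote* if κ<∞ and κt−f(t) is bounded above.

The Cressie–Read functions are f_k(t)=(t^k−kt+k−1)/(k(k−1)), defined by limits at k=0 and k=1. They have an asymptote exactly when k<0. Thus Pearson's χ² (k=2), Kullback–Leibler (k=1), Hellinger (k=1/2) and reverse Kullback–Leibler (k=0) have none. Neyman's χ² (k=−1) has one. Below, "χ²" means Pearson's.

### 2.2 Performative Prediction

There are finitely many hidden groups g, with positive shares and thresholds t_g. Put Δ=max t_g−min t_g, and assume Δ>0. An individual is described by four independent variables:

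- T, the threshold of the individual's group;
- a label Y, uniform on {−1,1};
- a distance V>0 with finite mean and distribution function F, whose density p is continuous, positive and nonincreasing on [0,∞);
- integrable nuisance features ξ∈ℝ^{d−1} with a density, absent if d=1.

In suitable orthonormal coordinates the features are X=(S,ξ), where S=T+YV. Each group is thus separated perfectly by its own threshold on S. The Gaussian classification experiments of Peet-Pare et al. have this form, with S the normalized sum of the features and V half-normal.

The learner chooses θ=(w,b) to minimize

$$J(\theta)=R\big(\ell(Y(w\cdot X+b))\big)+\tfrac\gamma2\|w\|^2,\qquad\gamma\ge0 .$$

The intercept is not penalized. The loss ℓ is positive, C¹, strictly convex and decreasing. An example is the logistic loss log(1+e^{−z}).

Deploying θ replaces X by X+h(w), for an arbitrary function h. In the strategic map of Peet-Pare et al., h(w) equals −εw on the manipulable coordinates and zero elsewhere. RDRO repeatedly minimizes J on the distribution induced by the previous model. Its fixed points are the *stable* models.

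## 3 Accuracy Parity under Repeated Distributionally Robust Optimization

Convergence presents no difficulty in this setting.

**Proposition 3.1.** *RDRO reaches a unique stable model in two steps. There is a collapse radius ρ\*∈(0,ρ_max) such that this model is zero for ρ≥ρ\*. For ρ<ρ\*, its predictions on the distribution it induces are sign(S−c), where c does not depend on h. Group g then has accuracy*

$$\mathrm{acc}_g=1-\tfrac12F(|t_g-c|).$$

Among all thresholds c, the midpoint of the extreme t_g maximizes the worst group's accuracy. With two groups, it is the only threshold that gives equal accuracies.

**Theorem 3.2** (the parity criterion).

*(a) Suppose f has no asymptote. Let there be two groups A and B, where B has share α<1/2. Then acc_A>acc_B for every Δ, γ and ρ<ρ\*.*

*(b) Suppose f has an asymptote. There is Δ₀=Δ₀(f,p)>0 such that, for every population with Δ<Δ₀ and every γ, the threshold c is exactly the midpoint for all ρ in some interval (ρ₁,ρ\*). The number of groups and their shares are arbitrary. With two groups, neither the interval nor the stable models on it depend on the shares.*

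*(c) For f_k with k<0, put β=1/(1−k). The conclusions of (b) hold whenever*

$$\Delta\,EV^{-\beta}<EV^{1-\beta}+E(V+\Delta)^{1-\beta}.\tag{1}$$

*For any given Δ, this is true for all sufficiently negative k.*

The radii in (b) lie immediately below ρ\*, and locating ρ\* requires no group labels.

We next measure how far the usual balls fall short. Take two groups as in (a), and let u=|c−t_A|. We will see that c lies between t_A and the midpoint. Parity means u=Δ/2. The minority's gain over the classifier that ignores it is ½(F(Δ)−F(Δ−u)), which has order u.

**Theorem 3.3** (the χ² ball). *For the logistic loss and the χ² ball, every ρ<ρ\* and γ≥0 give*

$$\frac{u}{\Delta-u}\le\Big(\frac{\alpha}{1-\alpha}\Big)^{1/3}.$$

**Theorem 3.4** (sharp rates). *Fix the logistic loss, f_k, p, Δ and γ. As α→0,*

$$\sup_{\rho<\rho^*}u\ \asymp\ \begin{cases}\alpha^{(2k-2)/(2k-1)},&k>1,\\ 1/\log^2(1/\alpha),&k=1,\\ 1,&0\le k<1.\end{cases}$$

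Peet-Pare et al. suggest that k and ρ play similar roles. Our theorems exhibit two transitions in k that no choice of ρ can reproduce. Below k=1, a vanishing minority keeps a nonvanishing influence. Below k=0, it can obtain parity.

Finally, let the shares evolve, following the retention model of Hashimoto et al. (2018) without new arrivals. In each period the learner retrains to stability, and then a fraction ν(acc_g) of group g stays. The function ν is positive, continuous and strictly increasing. Thus

$$\frac{\alpha_{j+1}}{1-\alpha_{j+1}}=\frac{\alpha_j}{1-\alpha_j}\cdot\frac{\nu(\mathrm{acc}_B)}{\nu(\mathrm{acc}_A)}.\tag{2}$$

**Theorem 3.5** (attrition). *Let α₀<1/2, and fix a radius below the initial collapse radius. If f has no asymptote, then α_j→0. For the balls, populations and radii of Theorem 3.2(b,c), α_j=α₀ for all j.*

## 4 The Experiments Revisited

We run no new experiments. Instead we evaluate Theorem 3.3 at the parameters of Peet-Pare et al. With distances measured in standard deviations, acc_g=3/2−Φ(|t_g−c|), where Φ is the normal distribution function. The reported values come from their Table 6 (d=2) and Table 2 (d=10, ε=0.01).

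| d | Δ | α | Bound on acc_A | Reported | Bound on acc_B | Reported |
|---|---|---|---|---|---|---|
| 2 | 1.34 | 0.40 | ≥0.76 | 0.665 | ≤0.74 | 0.869 |
| 2 | 1.34 | 0.20 | ≥0.80 | 0.751 | ≤0.71 | 0.744 |
| 2 | 1.34 | 0.05 | ≥0.85 | 0.780 | ≤0.67 | 0.766 |
| 10 | 2 | 0.20 | ≥0.71 | 0.687 | ≤0.61 | 0.670 |

No row matches an exact population χ² solution with a free intercept, at any radius. The last row uses a small sample, but each of the others uses 10,000 points. They attribute the reversal in the first row to an overly large radius. For exact solutions, Theorem 3.2(a) rules that out.

A possible explanation, which we have not tested, is a penalized or incompletely trained intercept. This could pull the threshold towards the origin, which in their data is also the direction of the minority.

A different ball does achieve parity on all four populations. For k=−3 and standard half-normal V, we have EV^{−1/4}<1.227 and EV^{3/4}>0.797. Since 1.227Δ<0.797+Δ^{3/4} on [0,2], condition (1) holds.

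## 5 Conclusion

In the model used to support RDRO as a fairness method, the behaviour of f at infinity decides whether accuracy parity is attainable. The standard divergences cannot attain it, and Cressie–Read divergences of negative order can.

These results concern exact population solutions, linear models, and groups that are shifted copies of one another. The positive result uses radii near collapse. Also, a ball that responds to arbitrarily small groups cannot tell them from outliers. We do not treat finite samples or label noise.

## A Appendix

### A.1 Related Work

Perdomo et al. (2020) introduced performative prediction. Following Peet-Pare et al., Jin et al. (2024) gave an example of oscillation under repeated robust reweighting. Jia et al. (2024) and Wang et al. (2026) proved convergence for other robust objectives, including Wasserstein ones. Our question concerns group accuracies once convergence has occurred.

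Hashimoto et al. (2018) and Duchi and Namkoong (2021) bound the training loss of a sufficiently large group by the robust risk. Such bounds do not compare accuracies. The classification experiment of Hashimoto et al. fixes the norm of the weights, and so lies outside our setting.

The closest work is Hu et al. (2018). They show that f-divergence robustness gives essentially the ordinary optimal classifier when the loss is zero-one, or when the model class is unrestricted. They also show that a robust solution is stationary for a steeper surrogate loss, and Lemma A.1 uses that idea. Zhai et al. (2022) prove negative results for reweighting in overparameterized models. We treat a restricted class with a surrogate loss. There the choice of divergence matters, and we characterize when it yields parity.

It is known that a worst-case density can lose mass when f grows linearly; see Csiszár and Breuer (2015). Our positive result divides this missing mass between the two extreme groups so as to cancel the imbalance in their sizes. Collapse is analogous to the degeneration of the ν-SVM when its reduced convex hulls meet (Crisp and Burges, 1999).

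### A.2 Distributionally Robust Optimization

The conjugate f\*(y)=sup_{t≥0}(yt−f(t)) is C¹ on (−∞,κ) and infinite for y>κ. Its derivative r(y) is the maximizing t. The function r rises continuously from 0 to ∞, strictly wherever it is positive. If κ<∞, then ∫₀^κ r=sup_t(κt−f(t)). This integral is therefore finite exactly when f has an asymptote.

We use the following duality theorem (Shapiro, 2017, Section 3.2; Duchi and Namkoong, 2021, Proposition 1). For bounded L,

$$R(L)=\min_{\lambda\ge0,\ \eta\in\mathbb R}\Big\{\lambda Ef^*\Big(\frac{L-\eta}{\lambda}\Big)+\lambda\rho+\eta\Big\}.\tag{3}$$

At λ=0, the expression in braces is η if η≥ess sup L, and is infinite otherwise.

We also need *strict monotonicity*: if L′>L almost surely and R(L)<∞, then R(L′)>R(L). To prove it, let P be the population law and Q a member of the ball. For any event A, Jensen's inequality gives

$$\rho\ge P(A)f\Big(\frac{Q(A)}{P(A)}\Big)+P(A^c)f\Big(\frac{Q(A^c)}{P(A^c)}\Big).$$

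The right side tends to ρ_max as P(A)→0 and Q(A)→1. So there is c₀>0 such that P(A)≤c₀ implies Q(A^c)≥c₀ throughout the ball. Taking A={L′−L<z} for small z>0 gives R(L′)≥R(L)+c₀z.

### A.3 The Stable Model: Proof of Proposition 3.1

Write s=−ℓ′, which is positive and strictly decreasing. We first work on the unshifted population.

**Nuisance features.** Write w=(a,w′). Replace w′ by 0 and b by b+w′·Eξ. Conditioning the loss on (T,Y,V) cannot increase R, because conditioning a feasible Λ leaves it feasible. If w′≠0, the new loss is strictly below the conditioned loss, by Jensen's inequality. So the replacement strictly lowers J whenever J was finite. From now on w′=0, and we write M=Y(aS+b).

**Existence and uniqueness.** By Fatou's lemma, J is lower semicontinuous. Distinct pairs (a,b) give almost surely distinct M, so strict monotonicity makes J strictly convex where it is finite. Since Δ>0, every nonzero (a,b) has P(M<0)>0. The bound J≥s(0)EM₋ then shows that J is coercive. Hence J has a unique minimizer θ°=(w°,b°).

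If a≤0 and (a,b)≠0, then J≥Eℓ(M)>ℓ(aEV)≥ℓ(0). So either θ°=0, or a>0 and J(θ°)<ℓ(0). In the second case put c=−b/a. Then

$$M=am,\qquad m=V+Y(T-c),$$

which gives the accuracy formula.

**Continuity.** Joint convexity of f-divergences makes J(θ) concave in the radius and the shares jointly. It is also nonnegative. A small change in these parameters therefore changes J by a factor 1+o(1), uniformly in θ. The perturbed minimizers thus form a minimizing sequence for J. By coercivity, lower semicontinuity and uniqueness, θ° is continuous in the radius and the shares.

**Collapse.** If θ°=0 at one radius, the same holds at larger radii, because J increases with ρ and J(0)=ℓ(0).

For b=0 and small a>0, the loss is bounded and Eℓ(M)+γa²/2<ℓ(0). As ρ→0 the ball shrinks to P in total variation. So θ°≠0 for small ρ.

Now let Q′ make S uniform between the extreme thresholds, with Y=1 on the lower half and Y=−1 on the upper half. It has bounded density relative to P. Both laws give EY=0, while E_{Q′}[YS]=−Δ/4 and E_P[YS]=EV>0. Some proper mixture Q of the two therefore has E_QM=0, and hence E_Qℓ(M)≥ℓ(0), for all (a,b).

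The density of Q lies between positive constants. Since f(t)<f(0)+κt for t>0, its divergence is below ρ_max. So θ°=0 at some radius below ρ_max. Together with continuity, this gives ρ\*.

**Dynamics.** After (w,b) is deployed, the minimizer is (w°, b°−w°·h(w)). The second iterate is therefore (w°, b°−w°·h(w°)), and this is the unique fixed point. Its scores on the shifted features equal those of θ° on the original features. ∎

### A.4 Balls without an Asymptote: Proof of Theorem 3.2(a)

Translating S and applying (S,Y)↦(−S,−Y) preserve the form of the model. We may therefore take t_A=0 and t_B=Δ.

**Lemma A.1.** *Under the hypotheses of Theorem 3.2(a), c=u∈[0,Δ/2]. Put v=Δ−u. There are λ>0 and η such that*

$$\Lambda(m)=r\big((\ell(am)-\eta)/\lambda\big)$$

*is bounded on [−v,∞) and has mean one. Define*

$$q(m)=\Lambda(m)s(am),\qquad B(x)=E[q(V-x)-q(V+x)].$$

*Then Λ(0)>0, and*

$$(1-\alpha)B(u)=\alpha B(v),\tag{4}$$

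$$E[q(m)\,m]=\gamma a.\tag{5}$$

*Proof.* Apply (3) to the bounded loss L=ℓ(am) at θ°. Since R(L)<ℓ(0)<ess sup L, the minimizing λ is positive. Fix this λ. Let H(a,c,η) be the expression in braces plus γa²/2. Then H≥J, with equality at the optimum, so the optimum also minimizes H.

The function ψ(m)=λf\*((ℓ(am)−η)/λ) is convex, with values in (−∞,∞]. Hence Ψ(x)=½E[ψ(V−x)+ψ(V+x)] is even and convex, and so is nondecreasing in |x|. The part of H that depends on c is

$$(1-\alpha)\Psi(c)+\alpha\Psi(\Delta-c).$$

It does not increase if c<0 is replaced by 0, or if c>Δ/2 is replaced by Δ−c. Uniqueness gives c∈[0,Δ/2].

Put y=(L−η)/λ. Its essential supremum y₀ corresponds to m=−v, and finiteness of H gives y₀≤κ. Increasing η cannot lower H, so monotone convergence gives Er(y)≤1.

Because p(0)>0, the density of y is bounded below just to the left of y₀. If y₀=κ, the absence of an asymptote would then give Er(y)=∞. Hence y₀<κ.

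It follows that Λ is bounded, and that H is differentiable near the optimum by dominated convergence. Its derivatives in η, c and a give EΛ=1, (4) and (5). Finally, if Λ(0)=0, then q vanishes on positive margins and E[q(m)m]<0. This contradicts (5). ∎

The function q is strictly decreasing wherever it is positive, and q(0)>0. Thus B(Δ/2)>0. If u=Δ/2, equation (4) would read (1−2α)B(Δ/2)=0, which is false. So u<v, and acc_A>acc_B. ∎

### A.5 Balls with an Asymptote: Proof of Theorem 3.2(b,c)

Put f̃(t)=f(t)−κ(t−1), which defines the same divergence as f. It is strictly decreasing and bounded below, with f̃(1)=0 and f̃(0)=ρ_max. For x>0 let φ(x)=r(κ−x). Then

$$\varphi(x)\ \text{ minimizes }\ t\mapsto xt+\tilde f(t)\ \text{ over }t\ge0.\tag{6}$$

The function φ is integrable near zero and tends to zero at infinity.

Put δ=Δ/2, and translate so that the extreme thresholds are ±δ. Let m=YS and Z=m+δ, so that V≤Z≤V+Δ. We prove the conclusions of (b) assuming that some τ₀>0 satisfies

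$$E\varphi(\tau_0V)<1,\qquad E[Z\varphi(\tau_0Z)]>\delta.\tag{7}$$

Step 4 verifies this condition.

**Step 1: a candidate adversary.** For 0≤a≤1 and τ≥τ₀, define

$$\omega=\frac{s(am)}{s(-a\delta)}\in(0,1],\qquad Z_a=\int_{-\delta}^m\frac{s(ay)}{s(-a\delta)}\,dy,\qquad\Lambda=\varphi(\tau Z_a).$$

Then Z₀=Z, and

$$\ell(am)=\ell(-a\delta)-a\,s(-a\delta)Z_a.\tag{8}$$

We have c₁min(V,1)≤Z_a≤Z, where c₁=s(1)/s(−δ). So (1+V)Λ has an integrable bound independent of (a,τ). Comparison with t=1 in (6) gives inf f̃≤f̃(Λ)≤τZ. By dominated convergence, Ef̃(Λ) and

$$U_\pm=E[\Lambda(1\pm\omega Y)],\qquad W=E[\Lambda(\omega m+\delta)]$$

are continuous in (a,τ).

Since 1±ωY≥0, the functions U_± are nonincreasing in τ. Since ωm+δ>0, the function W decreases to zero as τ→∞, strictly while it is positive. At (0,τ₀), condition (7) gives W>δ and U_±≤E[φ(τ₀V)(1±Y)]<1.

Consequently there is a₀>0 such that, for a∈[0,a₀], the equation

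$$W=\delta+\gamma a/s(-a\delta)\tag{9}$$

has a unique solution τ(a)>τ₀. This solution is continuous in a and satisfies U_±<1. Use it to define Λ, and set μ_±=(1−U_±)/2>0. Then

$$\mu_++\mu_-=1-E\Lambda,\qquad\mu_--\mu_+=E[\Lambda\omega Y].\tag{10}$$

Put ρ(a)=Ef̃(Λ). By Jensen's inequality, ρ(a)≥f̃(EΛ)>0. Also ρ(a)<ρ_max, because ρ(a) is finite and Λ is not almost surely zero.

**Step 2: at radius ρ(a), the minimizer is (a,0).** The points (S,Y)=(−δ,1) and (δ,−1) belong to the support of P. Add masses μ₊ and μ₋ to Λ on small neighbourhoods of these two points, respectively. The result has mean one. It is feasible because f̃ is decreasing. Shrinking the neighbourhoods shows that J≥J̲ everywhere, where

$$\underline J(a',b')=E[\Lambda\,\ell(a'm+b'Y)]+\mu_+\ell(-a'\delta+b')+\mu_-\ell(-a'\delta-b')+\tfrac\gamma2a'^2 .$$

Bound each term below by its tangent at (a,0). The resulting coefficients of b′ and a′−a are

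$$-s(-a\delta)\big(E[\Lambda\omega Y]+\mu_+-\mu_-\big)\quad\text{and}\quad-s(-a\delta)(W-\delta)+\gamma a.$$

Both vanish, by (10) and (9). Hence (a,0) minimizes J̲.

For any feasible Λ′, property (6) gives

$$\tau E[\Lambda'Z_a]+E\tilde f(\Lambda')\ge\tau E[\Lambda Z_a]+\rho(a).$$

Thus E[Λ′Z_a]≥E[ΛZ_a]. By (8) and (10), this means J(a,0)≤J̲(a,0). So (a,0) minimizes J. For a>0, its threshold is the midpoint.

**Step 3: the interval of radii.** By Step 2, ρ(a)<ρ\*≤ρ(0) for 0<a≤a₀. Continuity gives ρ(0)=ρ\*. By the intermediate value theorem, every radius in (ρ(a₀),ρ\*) equals ρ(a) for some a>0.

With two groups, m is V−δ or V+δ with equal probabilities, whatever the shares. So W, τ(a) and ρ(a) do not depend on α. The functions U_± are affine in α∈[0,1]. A value of a₀ that works at both endpoints therefore works for all α.

**Step 4: verification of (7).** For general f, choose τ₀ large enough that Eφ(τ₀V)<1. As Δ→0,

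$$E[Z\varphi(\tau_0Z)]\ge E[V\varphi(\tau_0(V+\Delta))]\longrightarrow E[V\varphi(\tau_0V)]>0.$$

So (7) holds for all Δ below some Δ₀(f,p). This proves (b).

For f_k with k<0, we have φ(x)=((1−k)x)^{−β}. A suitable τ₀ thus exists exactly when EZ^{1−β}>δEV^{−β}. Given V, the variable Z lies in [V,V+Δ] and has mean V+δ. Concavity gives

$$EZ^{1-\beta}\ge\tfrac12\big(EV^{1-\beta}+E(V+\Delta)^{1-\beta}\big),$$

so (1) suffices. As k→−∞, the two sides of (1) tend to Δ and Δ+2EV. This proves (c). ∎

### A.6 The χ² Ball: Proof of Theorem 3.3

Let σ(z)=1/(1+e^{−z}). Apply Lemma A.1 with r(y)=(1+y)₊. After rescaling q and renaming η,

$$q(y)=(\ell(ay)-\eta)_+\,\sigma(-ay).$$

Here η<log 2, because Λ(0)>0.

Put g=−q′. For y>0,

$$g(y)=a\big[\sigma(-ay)^2+(\ell(ay)-\eta)\sigma'(ay)\big]\mathbf 1\{\ell(ay)>\eta\},$$

which is nonincreasing. On the negative side, g(−y)=aG(ay), where

$$G(z)=\sigma(z)^2+(\ell(-z)-\eta)\sigma'(z).$$

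For z≥0 we have σ″(z)≤0 and 3z≤1+e^z. Therefore

$$zG'(z)\le3z\,\sigma(z)\sigma'(z)=\frac{3z}{1+e^z}\,\sigma(z)^2\le G(z).$$

So g(−y)/y is nonincreasing for y>0.

Now

$$B'(x)=Eg(V+x)+\int_0^\infty g(y)p(y+x)\,dy+x\int_0^1g(-zx)\,p((1-z)x)\,dz.$$

The first two terms are nonnegative and nonincreasing in x. The third is nonincreasing after division by x². Hence B′(x)/x² is nonincreasing. Since B(0)=0, so is B(x)/x³. As u≤v, equation (4) gives

$$\frac{\alpha}{1-\alpha}=\frac{B(u)}{B(v)}\ge\Big(\frac uv\Big)^3.\qquad∎$$

### A.7 Sharp Rates: Proof of Theorem 3.4

Constants may depend on k, p and Δ, but not on α or ρ. Define

$$N=\begin{cases}\alpha^{-(k-1)/(2k-1)},&k>1,\\ \log(1/\alpha),&k=1,\\ 1,&0\le k<1.\end{cases}$$

Then α=o(N^{−2}), and we must prove that sup u≍N^{−2}.

**Preliminary estimates.** For f_k we have r(y)=(1+(k−1)y)₊^{1/(k−1)}. This is read as e^y when k=1, and as infinite for y≥1/(1−k) when k<1.

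Divide q and B by q(0)=Λ(0)/2. Then, for some ζ>0,

$$q(y)=r\big(\zeta(\ell(ay)-\log2)\big)\cdot2\sigma(-ay),\qquad E[q(m)m]=2\gamma a/\Lambda(0).\tag{11}$$

Put n=a(1+ζ). For z≥0, the logistic loss satisfies

$$z/2\le\ell(-z)-\log2\le z,\qquad \min(z,1)/4\le\log2-\ell(z)\le z/2.$$

Also 1−z/2≤2σ(−z)≤e^{−z/2}, and r(−z)≤e^{−z} when k≥1. For x≥0 it follows that

$$q(x)\ge1-Cnx,\tag{12}$$

$$r(\zeta ax/2)\le q(-x)\le\min(2,1+ax)\,r(nx),\tag{13}$$

$$q(x)\le\exp\big(-\zeta\min(ax,1)/4-ax/2\big)\qquad(k\ge1).\tag{14}$$

The density of m is at most p(0) everywhere, and at least p(1+Δ)/2 on [0,1]. Let I=E[q(m)m₊]. Integrating (12), and integrating (14) separately on each side of x=1/a, gives

$$I\gtrsim(1+n)^{-2}\quad(k\ge0),\qquad I\lesssim n^{-2}+e^{-\zeta/4}a^{-2}\lesssim n^{-2}\quad(k\ge1).\tag{15}$$

Next, B(u)=∫P(|V−y|<u) d(−q)(y). The integrand vanishes for y≤−u and is at most 2p(0)u. On [0,1] it is at least p(1+Δ)u. Hence

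$$u(1-q(1))\lesssim B(u)\lesssim u\,q(-u).\tag{16}$$

For k≥1, (14) gives 1−q(1)≳min(n,1).

Finally let K=Eq(V−v), so that K−1≤B(v)≤K. The function x↦q(−x) is nondecreasing and at least one, and v∈[Δ/2,Δ]. By Chebyshev's integral inequality,

$$K\asymp\int_0^vq(-x)\,dx\asymp\int_0^vx\,q(-x)\,dx.$$

Thus αK≲E[q(m)m₋], which is at most I by (11). So

$$\alpha K\lesssim n^{-2}\qquad(k\ge1).\tag{17}$$

**Upper bound.** For k<1 it suffices that u≤Δ/2. Let k≥1.

If n≤1, then (12) and (13) give B(v)≤q(−Δ)−Eq(V+Δ)≲n. Equations (4) and (16) then give nu≲αn, so u≲α.

If n≥1, the same equations give u≲αK. By (13) and (17),

$$u\lesssim\min\{n^{-2},\ \alpha\,r(n\Delta)\}.$$

For k>1, use r(nΔ)≲n^{1/(k−1)} and split at n=N. For k=1, split at n=N/(2Δ). In both cases u≲N^{−2}.

**Lower bound.** By continuity, a→0 as ρ↑ρ\*. Choose ρ<ρ\* with a≤1 and γa≤α. Put A=E[q(m);m<0]. Since EΛ=1, we have 1/Λ(0)≤1+A. So (11) gives

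$$I\le\Delta A+2\alpha(1+A).$$

Separating the two groups and using (4) and (16),

$$A\le p(0)\,u\,q(-u)+\alpha K\le p(0)\,u\,q(-u)+B(u)+\alpha\lesssim u\,q(-u)+\alpha.$$

With (15), this yields (1+n)^{−2}≲u q(−u)+α. Either u≥1/(2(1+n)), or (13) gives q(−u)≤2r(1/2)<∞. In both cases,

$$u+\alpha\gtrsim(1+n)^{-2}.\tag{18}$$

It remains to bound n≤1+ζa. For k<1, finiteness of q(−v) and (13) force ζav/2<1/(1−k), so n≲1.

For k≥1, we have K≥F(Δ/4)q(−Δ/4)≳r(ζaΔ/8). Then (17) gives

$$\alpha\,(\zeta a)^2\,r(\zeta a\Delta/8)\lesssim1,$$

and hence ζa≲N.

In all cases 1+n≲N. Since α=o(N^{−2}), (18) gives u≳N^{−2}. ∎

### A.8 Attrition: Proof of Theorem 3.5

Suppose f has no asymptote. The value min_θ J is concave in α, being an infimum of concave functions. Reflecting S about the midpoint and flipping the labels exchanges the two groups, so this value is symmetric about α=1/2. It is therefore nondecreasing on (0,1/2]. It is below ℓ(0) at α₀, so the stable model is nonzero for every α∈(0,α₀].

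By Theorem 3.2(a) and (2), the sequence α_j decreases. Suppose its limit were positive. At that limit the stable model is nonzero and acc_B<acc_A. By the continuity proved in Section A.3, the last factor in (2) would converge to a number below one. This forces α_j→0, a contradiction.

For the balls, populations and radii of Theorem 3.2(b,c), the two accuracies are equal. Equation (2) then leaves the share unchanged. ∎
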